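# Sharing a Two-Layer PINE Readout Across Degrees: Matching Bounds for Functions of Neighbor Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

PINE embeds a node by summing encoded neighbors of each type and applying a readout with one hidden layer. Its universality guarantee fixes the number of neighbors of each type, but the model uses the same parameters at nodes of all degrees. We determine the cost of this sharing for continuous functions of the per-type empirical distributions on compact feature sets.

Suppose the target couples $r\ge2$ types and each type has between $1$ and $N$ neighbors. For a small fixed mean-square error under the worst input distribution, $\Theta((\log N)^{r-1})$ ReLU units are necessary and sufficient. The lower bound allows arbitrary encoders and arbitrary real weights. The same order holds for every squashing activation if the output weights are bounded. For uniform error, our bounds match up to a factor $\log\log N$.

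For these activations, we also show that 1) with unbounded degrees, such a target is uniformly approximable exactly when it is additive across types, and 2) a second hidden layer removes all dependence on $N$. Finally, an explicit target on $K$ types takes $O(K)$ ReLU units at any one degree vector, but at least $2^{K-1}$ when degrees range up to $2^{O(K)}$.

## 1 Introduction

Many node embedding methods compute the vector of a node from the vectors of its neighbors. In a heterogeneous graph the neighbors have $K$ types, and their numbers vary widely. One author may have three coauthors and a thousand keywords, and another the reverse.

Gui et al. [1] model this dependence by a *partial permutation invariant* function, one that ignores the order of neighbors within each type. They obtain their architecture, PINE, in three steps. They approximate the function by a readout of $K$ pooled sums. They reduce the readout from three layers to two, that is, to one hidden layer. Finally, they use the same parameters at every node and let only the ranges of summation change.

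However, the first two steps concern a single vector of degrees, and they give no bound on the size of the readout. This leaves a question about the third step: *how large must the two-layer readout be if one set of parameters has to serve all degrees up to $N$?*

We answer it for targets that depend continuously on the distribution of the neighbors of each type. Any continuous function of per-type means or covariances is an example. For ReLU and squashing activations we obtain the following.

- The cost is governed by the number $r$ of types that the target couples. For $r\ge 2$, small fixed mean-square error and the worst input distribution, the width is $\Theta((\log N)^{r-1})$. For ReLU this needs no assumption on the weights. For squashing activations we bound the output weights, and we show that some such condition is necessary.
- Over all degrees, the two-layer form is universal for these targets on homogeneous graphs. On heterogeneous graphs it approximates only those with no interaction between types. Three layers approximate all of them.
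- With many types, sharing parameters can enlarge the readout exponentially.

**Notations:**

- $\Omega_k\subset\mathbb R^{M_k}$ is the nonempty compact feature set of type $k$.
- $\mathcal P(\Omega_k)$ is the space of probability measures on $\Omega_k$, with the weak topology.
- $\mathcal X=(X_1,\dots,X_K)$ is a neighborhood. Each $X_k$ is a multiset in $\Omega_k$, of size $N_k\ge1$ and with empirical distribution $\mu_k$. For scalar features its mean is $\bar x_k$.
- $\mathcal N_N$ is the set of neighborhoods with all $N_k\le N$, and $\mathcal N_\infty=\bigcup_N\mathcal N_N$.
- $\sigma$ is *squashing* if it is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$.
- $\sigma$ is *piecewise polynomial* if it is locally a polynomial outside a finite set of breakpoints.

## 2 Related Work

Lower bounds for pooled networks differ in the resource they measure. We review them by resource and end with the sources of our tools.

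**Latent Dimension of Set Functions:** Universality of Deep Sets [2] on $N$ elements requires latent dimension $N$ for scalars [3], and at least $M(N-1)$ in $\mathbb R^M$ [4]. Zweig and Bruna [5] prove an exponential bound for analytic activations. These results choose a hard target for each set size. For each of our targets, a latent dimension independent of $N$ suffices at fixed accuracy. The growth we find therefore lies entirely in the readout.

**Approximation Across Set Sizes:** Bueno and Hylton [6] show that mean pooling approximates continuous functions of a distribution at all set sizes. Rosenbluth, Tönshoff and Grohe [7] show that, on bounded features, sum aggregation can emulate mean aggregation uniformly in the graph size. Our positive statement for three layers uses these ideas. We determine what is lost without the extra layer.

**Depth Separation:** The closest qualitative result is due to van Nuland [8]. On all of $\mathbb R^n$, $n\ge2$, sigmoidal networks with one hidden layer have a smaller uniform closure than those with two. We work on integer counts and find the rate for every target in our class. Eldan and Shamir [9] and Daniely [10] give exponential separations for continuously distributed inputs. Our exponential example has a different source of difficulty, since at each degree vector it is a single ridge function.

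**Tools:** Disabling threshold gates by anti-concentration is a method from circuit complexity [11]. Logarithmically distributed scales are familiar from lower bounds for comparing integers [12]. Theorem 4.1(d) uses the correlation method for threshold circuits [13]. Our upper bound samples an integral representation, following Maurey and Barron [14]. The case $d=3$ of Lemma B.3 is an area computation of Passare [15].

## 3 The Cost of Sharing the Readout

In this section we define the networks and the targets, and then state the bounds. The proofs are in the appendices.

A *two-layer PINE network* is a function

$$
\hat f(\mathcal X)=c_0+\sum_{l=1}^L c_l\,\sigma\Big(b_l+\sum_{k=1}^K\sum_{x\in X_k}g_{l,k}(x)\Big). \tag{1}
$$

Its *width* is $L$, and its *total output weight* is $B=\sum_{l\ge1}|c_l|$. In [1, Section 3.2], each encoder $g_{l,k}:\Omega_k\to\mathbb R$ is itself a shallow network. Our lower bounds allow arbitrary encoders, even discontinuous ones. A *three-layer* network has one more hidden layer between the units of (1) and the output.

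### 3.1 Distributional targets

**Definition 3.1** *[Distributional target]* A function $f$ on $\mathcal N_\infty$ is distributional if $f(\mathcal X)=F(\mu_1,\dots,\mu_K)$ for a continuous $F:\prod_k\mathcal P(\Omega_k)\to\mathbb R$.

**Definition 3.2** *[Interaction order]* The order of $f$ is the least $r$ such that $F$ is a finite sum of continuous functions, each depending on at most $r$ of its $K$ arguments.

Every distributional target is partial permutation invariant. For example, $\bar x_1^2+\bar x_2^2$ has order one and $\bar x_1\bar x_2$ has order two, when the features range over $[0,1]$.

### 3.2 Matching lower and upper bounds

**Theorem 3.3 [Lower bound]** Let $f$ be distributional of order $r\ge2$, and let $\sigma$ be piecewise polynomial or squashing. There are $\varepsilon_0,c>0$ such that, for every sufficiently large $N$, some finitely supported distribution $\mathcal D$ on $\mathcal N_N$ has the following property. Every network (1) with $\|f-\hat f\|_{L^1(\mathcal D)}\le\varepsilon_0$ satisfies

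1. $L\ge c(\log N)^{r-1}$, if $\sigma$ is piecewise polynomial;
2. $B\ge c(\log N)^{r-1}$ and $L\ge c(\log N/\log B)^{r-1}$, if $\sigma$ is squashing.

The same conclusions follow from a bound on the $L^2(\mathcal D)$ error or on the uniform error.

**Theorem 3.4 [Upper bound]** Let $f$ be distributional of order $r\ge2$, let $\sigma$ be squashing or ReLU, and let $\varepsilon>0$. There is $C$ such that, for every $N\ge3$:

1. for every distribution $\mathcal D$ on $\mathcal N_N$, some network (1) with $L\le C(\log N)^{r-1}$ has $L^2(\mathcal D)$ error at most $\varepsilon$;
2. some network (1) with $L\le C(\log N)^{r-1}\log\log N$ has uniform error at most $\varepsilon$ on $\mathcal N_N$.

The encoders lie in a finite-dimensional space of continuous functions that does not depend on $N$. If $\sigma$ is squashing, both networks also have $B\le C(\log N)^{r-1}$ and $|c_l|\le1$ for $l\ge1$.

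The exponent has a simple explanation. The contribution of type $k$ to a unit grows in proportion to $N_k$. A unit can typically couple $r$ types only when their contributions are comparable, and this fixes the $r-1$ degree ratios up to constant factors. There are about $(\log N)^{r-1}$ such regimes. The lower bound shows that large weights cannot make a piecewise polynomial unit serve many regimes. The upper bound shows that units for different regimes can be combined without their errors accumulating.

**Remark 3.5** For general squashing functions, the width bound must involve the weights. We adapt a device of Maiorov and Pinkus [16]. There are countably many finite increasing rational sequences. Place positive affine images of them on consecutive blocks of integers, so that the values increase from $0$ to $1$, and interpolate to a continuous squashing function.

Now let the $\Omega_k$ be finite. A pooled sum whose weights are powers of $N+1$ maps $\mathcal N_N$ injectively into an interval of integers. Every function on that interval is close to a difference of two increasing rational sequences. For this activation, $L=2$ therefore suffices for every $N$ and $\varepsilon$.

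### 3.3 Unbounded degrees

**Corollary 3.6** Let $\sigma$ be squashing or ReLU, and let $f$ be distributional.

1. Two-layer networks approximate $f$ uniformly on $\mathcal N_\infty$ to every accuracy if and only if $f$ has order at most one.
2. Three-layer networks approximate $f$ uniformly on $\mathcal N_\infty$ to every accuracy, whatever its order.
3. If $\Omega_1=\Omega_2=\{-1,1\}$, every two-layer network has uniform error at least $1$ on $\mathcal N_\infty$ for the target $\bar x_1\bar x_2$. This is the error of the zero function.

## 4 Case Study: Many Neighbor Types

The constants in Section 3 depend on the target. To follow the dependence on $K$, we take $\Omega_k=\{0,1\}$ and

$$
f_K(\mathcal X)=\cos\big(\pi(\bar x_1+\dots+\bar x_K)\big).
$$

**Theorem 4.1** Let $K\ge2$ and $0<\varepsilon<1$. All errors below are uniform, and all constants are absolute.

- **(a) One degree vector.** For squashing or ReLU $\sigma$ and fixed $(N_1,\dots,N_K)$, a two-layer network with $L=O(K/\varepsilon)$ approximates $f_K$ within $\varepsilon$. For squashing $\sigma$ it has $B\le\pi K$.
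- **(b) Three layers.** For squashing or ReLU $\sigma$, a three-layer network with $O(K^2/\varepsilon)$ units approximates $f_K$ within $\varepsilon$ on $\mathcal N_\infty$.
- **(c) Shared ReLU readout.** Every two-layer ReLU network with error at most $1/3$ on $\mathcal N_N$ has $L\ge(c\log N/K)^{K-1}$, whatever its encoders and weights. In particular, $L\ge2^{K-1}$ when $\log N\ge2K/c$.
- **(d) Shared squashing readout.** Every two-layer squashing network with error at most $1/3$ on $\mathcal N_2$ has $B\ge c\,(10/9)^K/(K\log K)$.

Part (c) needs large degrees but no condition on the weights. Part (d) shows that, with polynomially bounded output weights, the width is already exponential when each type has one or two neighbors.

## 5 Conclusion and Future Work

The two-layer form of PINE has a definite cost once its parameters are shared across degrees. For distributional targets at fixed mean-square accuracy, each further interacting type multiplies the worst-case ReLU width by $\log N$. A second hidden layer removes this cost. So does dividing each pooled sum by the degree of its own type, by Lemmas B.1 and B.2.

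Our results concern a single aggregation step. We leave open whether the factor $\log\log N$ can be removed for uniform error. We also do not know whether the width bound holds for the logistic function with unrestricted output weights.

## References

[1] S. Gui, X. Zhang, P. Zhong, S. Qiu, M. Wu, J. Ye, Z. Wang, J. Liu. PINE: Universal deep embedding for graph nodes via partial permutation invariant set functions. arXiv:1909.12903, 2019.

[2] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

[3] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.

[4] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

[5] A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.

[6] C. Bueno, A. Hylton. On the representation power of set pooling networks. NeurIPS, 2021.

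[7] E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. IJCAI, 2023.

[8] T. van Nuland. Noncompact uniform universal approximation. Neural Networks, 2024.

[9] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[10] A. Daniely. Depth separation for neural networks. COLT, 2017.

[11] D. Kane, R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. STOC, 2016.

[12] E. Viola. The communication complexity of addition. Combinatorica, 2015.

[13] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. Computational Complexity, 1992.

[14] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.

[15] M. Passare. How to compute $\sum1/n^2$ by solving triangles. Amer. Math. Monthly, 2008.

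[16] V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. Neurocomputing, 1999.

[17] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

## Appendix A. Lower Bounds

We construct a random linear test that is bounded away from zero on the target. On a piecewise polynomial unit, the test is exactly zero except with probability $O((\log N)^{1-r})$. Because it is exactly zero, the size of the output weights is irrelevant.

### A.1 Definitions: The Random Test

We identify a multiset on a finite set with its vector of counts. For a nonzero vector $y\ge0$, write $[y]=y/\|y\|_1$.

**Lemma A.1** *[A stable mixed difference]* Let $f$ have order $r\ge2$. After renumbering the types, there are finite sets $A_k\subset\Omega_k$ and nonzero count vectors $v_k^0,v_k^1$ on $A_k$ for $k\le r$, multisets $X_{r+1},\dots,X_K$, and $\gamma>0$ such that

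$$
\Big|\sum_{\alpha\in\{0,1\}^r}(-1)^{|\alpha|}F\big([y_1^{\alpha_1}],\dots,[y_r^{\alpha_r}],\mu_{r+1},\dots,\mu_K\big)\Big|\ge\gamma \tag{2}
$$

whenever $y_k^a\in v_k^a+[0,1]^{A_k}$ for all $k\le r$ and $a\in\{0,1\}$.

*Proof.* Fix a base point $\mu^0$. For $S\subseteq\{1,\dots,K\}$ put

$$
F_S(\mu)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}F(\mu_R,\mu^0_{R^c}).
$$

Then $F=\sum_SF_S$, and $F_S$ depends only on the types in $S$. This mixed difference annihilates every function that ignores a type in $S$, so $F_S=0$ for $|S|>r$. By minimality of $r$, some $F_S$ with $|S|=r$ is nonzero.

Empirical distributions are dense, so a nonzero mixed difference occurs with all distributions empirical. Multiply the count vectors of the types in $S$ by a large integer. Continuity then gives (2). ∎

Choose $q$ with $\|v_k^a\|_1+|A_k|\le q$ for $k\le r$, and $|X_k|\le q$ for $k>r$.

If $\sigma$ is piecewise polynomial, let it have degree at most $p$ and at most $P\ge1$ breakpoints. For the squashing case take $p=0$. Choose integers $1=j_0<\dots<j_p=J$. Lagrange interpolation gives numbers $\beta_i$ such that

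$$
\sum_{i=0}^p\beta_iQ(j_i)=Q(0)\qquad\text{for every polynomial }Q\text{ of degree at most }p. \tag{3}
$$

In particular, $\sum_i\beta_i=1$. Put

$$
m=\Big\lfloor\log_4\frac N{Jq}\Big\rfloor,\qquad V=\Big(2\sum_i|\beta_i|\Big)^r,\qquad \delta=3Jqr\Big(\frac{2r}m\Big)^{r-1},
$$

and assume $m\ge1$.

Draw $\theta_1,\dots,\theta_r$ independently and uniformly from $\{m,\dots,2m-1\}$. Given $\theta$, set

$$
n_k^a=2^{\theta_k}v_k^a+U_k^a,
$$

where the $U_k^a$ are independent and uniform on $\{0,\dots,2^{\theta_k}-1\}^{A_k}$. Define

$$
Th=\sum_{\alpha\in\{0,1\}^r}\ \sum_{i\in\{0,\dots,p\}^r}(-1)^{|\alpha|}\beta_{i_1}\cdots\beta_{i_r}\;h\big(j_{i_1}n_1^{\alpha_1},\dots,j_{i_r}n_r^{\alpha_r},X_{r+1},\dots,X_K\big).
$$

Every neighborhood here lies in $\mathcal N_N$. The test annihilates every function that ignores one of the first $r$ types.

Replicating a multiset does not change its distribution, so (2) gives $|Tf|\ge\gamma$ for every outcome. Define $\mathcal D$ by drawing the test and then choosing one of its terms with probability proportional to the absolute value of its coefficient. Then

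$$
\mathbb E|Th|\le V\|h\|_{L^1(\mathcal D)}. \tag{4}
$$

### A.2 The Test on One Unit

On the tested neighborhoods, the input to a unit is

$$
z=b+\sum_{k\le r}\langle w_k,n_k\rangle,
$$

where $n_k$ is the count vector of type $k$ and $w_k$ lists the encoder values on $A_k$. If some $w_k=0$, then $T\sigma(z)=0$, and we set $\rho=0$. Otherwise put

$$
s_k=2^{\theta_k}\|w_k\|_\infty,\qquad \rho=\frac{\min_ks_k}{\max_ks_k}.
$$

**Lemma A.2** *[Balanced scales are rare]* For $t\ge0$,

$$
\Pr(\rho\ge2^{-t})\le r\Big(\frac{t+1}m\Big)^{r-1},\qquad \mathbb E\big(2Jq\rho+2^{-m}\big)\le\delta.
$$

*Proof.* Suppose all $w_k\ne0$. The variables $\lambda_k=\log_2s_k$ are independent, and each is uniform on $m$ points spaced one apart. If $\rho\ge2^{-t}$, then for some $k$ all the other $\lambda_i$ lie in $[\lambda_k,\lambda_k+t]$. This proves the first bound.

For the second, use

$$
\rho\le\sum_k\prod_{i\ne k}2^{-(\lambda_i-\lambda_k)/r}\,\mathbf 1[\lambda_i\ge\lambda_k].
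$$

Given $\lambda_k$, the factors are independent. Each has mean at most $1/(m(1-2^{-1/r}))\le2r/m$. Hence $\mathbb E\rho\le r(2r/m)^{r-1}$. Both estimates also hold when $\rho=0$.

Finally, $x\le2^x$ with $x=m/(2r)$ gives $2^{-m}\le(2r/m)^{r-1}$. ∎

**Lemma A.3** *[An unbalanced unit is rarely detected]* If $\sigma$ is piecewise polynomial, then

$$
\Pr\big(T\sigma(z)\ne0\mid\theta\big)\le P(2p+2)^{r-1}\big(2Jq\rho+2^{-m}\big).
$$

If $\sigma$ is squashing, then

$$
\mathbb E\big(|T\sigma(z)|\mid\theta\big)\le2^{r-1}\big(2q\rho+2^{-m}\big).
$$

*Proof.* We may assume that all $w_k\ne0$. Fix $\theta$, and choose distinct types $k_-$ and $k_+$ at which $s_k$ is smallest and largest.

Group the terms of $T$ by the choice $\omega=(\alpha_k,i_k)_{k\ne k_-}$. There are $(2p+2)^{r-1}$ groups. Let $z_\omega$ be the input to the unit with the contribution of type $k_-$ omitted. All inputs in the group lie in

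$$
I_\omega=[z_\omega-Jqs_{k_-},\ z_\omega+Jqs_{k_-}].
$$

Consider a coordinate of $U_{k_+}^{\alpha_{k_+}}$ at which $|w_{k_+}|$ is largest, and condition on all the other random coordinates. Then $z_\omega$ is uniform on an arithmetic progression with $2^{\theta_{k_+}}$ terms and step at least $\|w_{k_+}\|_\infty$. For every fixed $\tau\in\mathbb R$ it follows that

$$
\Pr(\tau\in I_\omega\mid\theta)\le\frac{2Jqs_{k_-}/\|w_{k_+}\|_\infty+1}{2^{\theta_{k_+}}}\le2Jq\rho+2^{-m}. \tag{5}
$$

Suppose $\sigma$ is piecewise polynomial and $I_\omega$ contains no breakpoint. By (3),

$$
\sum_i\beta_i\,\sigma\big(z_\omega+j_i\langle w_{k_-},n^a_{k_-}\rangle\big)=\sigma(z_\omega)\qquad(a=0,1).
$$

The two values of $a$ enter $T$ with opposite signs, so the group contributes zero. A union bound over groups and breakpoints proves the first claim.

If $\sigma$ is squashing, let $\nu$ be its Stieltjes probability measure. Each group is a difference of two values of $\sigma$ on $I_\omega$, so its absolute value is at most $\nu(I_\omega)$. Integrating (5) against $\nu$ proves the second claim. ∎

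### A.3 Proof of Theorem 3.3

Write $\varepsilon=\|f-\hat f\|_{L^1(\mathcal D)}$. By (4), Lemmas A.2 and A.3, and $|Tf|\ge\gamma$,

$$
V\varepsilon\ge\gamma\Pr(T\hat f=0)\ge\gamma\big(1-LP(2p+2)^{r-1}\delta\big)\qquad(\sigma\text{ piecewise polynomial}), \tag{6}
$$

$$
V\varepsilon\ge\gamma-\mathbb E|T\hat f|\ge\gamma-2^{r-1}B\delta\qquad(\sigma\text{ squashing}). \tag{7}
$$

Take $\varepsilon_0=\gamma/(4V)$. Since $\delta=O((\log N)^{1-r})$, these inequalities prove part 1 and the bound on $B$ in part 2. In particular, $B\ge2$ and $L\ge1$ in part 2 when $N$ is large.

For the remaining bound, let $t\ge0$ be the least integer with

$$
2^{r-1}(2q+1)B\,2^{-t}\le\gamma/4.
$$

Then $t+1=O(\log B)$. If $t>m$, then $\log N/\log B=O(1)$, and $L\ge1$ is enough.

Otherwise let $E$ be the event that every unit has $\rho<2^{-t}$. It depends only on $\theta$. On $E$, Lemma A.3 gives $\mathbb E(|T\hat f|\mid\theta)\le\gamma/4$. Therefore

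$$
\gamma/4\ge V\varepsilon\ge\tfrac34\gamma\Pr(E),
$$

so $\Pr(E)\le1/3$. Lemma A.2 now gives $Lr((t+1)/m)^{r-1}\ge2/3$, which is the claim. ∎

## Appendix B. Upper Bounds

We first reduce the target to smooth functions of one mean per type. Such a function is a mixture of products of signs. We then write a product of signs as an integral of threshold units over all relative scales, and sample this integral.

The squashing function $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$ costs two ReLU units. It is therefore enough to treat squashing activations.

### B.1 Reduction to Means

**Lemma B.1** *[Staircase]* Let $G$ be $D$-Lipschitz on a compact interval $I$, and let $\varepsilon>0$. There are $n=O(1+D|I|/\varepsilon)$, numbers $c_j,t_j$ with $\sum_{j\ge1}|c_j|\le D|I|$, and $R>0$ such that

$$
\Big|G(x)-c_0-\sum_{j=1}^nc_j\,\sigma\big(Rs(x-t_j)\big)\Big|\le\varepsilon\qquad\text{for all }x\in I,\ s\ge1.
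$$

*Proof.* Take an equally spaced grid $t_0<\dots<t_n$ spanning $I$, with spacing $h$ such that $Dh\le\varepsilon/3$. Put $c_0=G(t_0)$ and $c_j=G(t_j)-G(t_{j-1})$. With the steps $\mathbf 1[x\ge t_j]$ in place of the units, the error is at most $\varepsilon/3$.

At most one $t_j$ is closer than $h/2$ to $x$, and replacing its step costs at most $\varepsilon/3$. For large $R$, replacing all the other steps costs at most $\varepsilon/3$, uniformly in $s\ge1$. ∎

If $x=\int\phi\,d\mu_k$ and $s=N_k$, then $s(x-t_j)=\sum_{y\in X_k}(\phi(y)-t_j)$ is a pooled sum. Thus one hidden layer approximates a function of one mean at all degrees.

**Lemma B.2** *[Cosines are dense]* If $f$ has order at most $r$, then $F$ is a uniform limit of finite linear combinations of functions

$$
\cos\Big(\sum_{k\in S}\int\phi_k\,d\mu_k\Big),\qquad |S|\le r,\quad\phi_k\in C(\Omega_k).
$$

*Proof.* For fixed $S$, the span of these functions is an algebra, by the product formula for cosines. It contains the constants and separates the points of the compact space $\prod_{k\in S}\mathcal P(\Omega_k)$. Apply the Stone–Weierstrass theorem to each summand of $F$. ∎

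### B.2 A Product of Signs as an Integral over Scales

For odd $d\ge3$, define

$$
\Psi(u)=2^{-d}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,\operatorname{sign}(s\cdot u),\qquad u\in\mathbb R^d.
$$

This function is bounded by one, symmetric, odd in each coordinate, and invariant under positive scaling of $u$. For $t=(t_2,\dots,t_d)$, write

$$
e^tu=(u_1,e^{t_2}u_2,\dots,e^{t_d}u_d),\qquad\psi(t)=\Psi(1,e^{t_2},\dots,e^{t_d}).
$$

If all $u_k\ne0$, then

$$
\Psi(e^tu)=\psi(t+\xi)\prod_{k=1}^d\operatorname{sign}u_k,\qquad\xi_k=\log|u_k/u_1|. \tag{8}
$$

**Lemma B.3** *[Scale integral]* The set $Z=\{t:\psi(t)\ne0\}$ has finite volume, and

$$
\kappa:=\int_{\mathbb R^{d-1}}\psi(t)\,dt=(-1)^{(d-1)/2}(\pi/2)^{d-1}.
$$

*Proof.* The measure $dt$ is Lebesgue measure on $\mathbb R^d/\mathbb R(1,\dots,1)$, which is invariant under permutations. For the first claim it thus suffices to consider $1=u_1\ge u_2\ge\dots\ge u_d$, where $u_k=e^{t_k}$.

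Pair the terms of $\Psi$ that differ only in $s_d$. If $\Psi(u)\ne0$, then $|\sum_{k<d}s_ku_k|\le u_d$ for some signs, and this forces $u_2\ge1/d$. For fixed $u_3,\dots,u_d$, the possible values of $t_2$ therefore have measure at most $d2^du_d$. The volume is finite because

$$
\int_{0\ge t_3\ge\dots\ge t_d}e^{t_d}\,dt_3\cdots dt_d=1.
$$

To evaluate $\kappa$, let $\tau_1,\dots,\tau_d$ be independent and uniform on $[0,h]$, and put $u_k=e^{\tau_k}$. The vector $(\tau_k-\tau_1)_{k\ge2}$ has density

$$
h^{1-d}\Big(1-\frac{\max(0,t_2,\dots,t_d)-\min(0,t_2,\dots,t_d)}h\Big)_+ .
$$

By dominated convergence, $h^{d-1}\mathbb E\Psi(u)\to\kappa$ as $h\to\infty$.

On the other hand, $\operatorname{sign}z=\frac2\pi\int_0^\infty\sin(yz)\,dy/y$, and the partial integrals are uniformly bounded. Since $d$ is odd,

$$
2^{-d}\sum_ss_1\cdots s_d\sin(y\,s\cdot u)=(-1)^{(d-1)/2}\prod_k\sin(yu_k).
$$

With $\operatorname{Si}(y)=\int_0^y\sin v\,dv/v$, independence gives

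$$
\mathbb E\Psi(u)=(-1)^{(d-1)/2}\frac2{\pi h^d}\int_0^\infty\big(\operatorname{Si}(ye^h)-\operatorname{Si}(y)\big)^d\,\frac{dy}y.
$$

The function $\operatorname{Si}(y)-\frac\pi2\mathbf 1[y>1]$ is bounded and absolutely integrable against $dy/y$. The last integral is therefore $(\pi/2)^dh+O(1)$. Let $h\to\infty$. ∎

### B.3 Proof of Theorem 3.4

By Lemma B.2 it suffices to approximate one cosine to an arbitrary fixed accuracy. After renumbering the types and adding zero features if needed, this cosine is

$$
\cos(x_1+\dots+x_r),\qquad x_k=\int\phi_k\,d\mu_k.
$$

The vector $x$ ranges in a fixed compact box. No constant below depends on $N$ or $\mathcal D$.

**Step 1: an integral representation.** Let $G$ be smooth, compactly supported, and equal to the cosine on this box. Put $g=2^{-r}\partial_1\cdots\partial_rG$. Integrating in each variable gives

$$
G(x)=\int g(a)\prod_{k\le r}\operatorname{sign}(x_k-a_k)\,da.
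$$

Set $u_k(a)=N_k(x_k-a_k)$ for $k\le r$. If $r$ is odd, let $d=r$. If $r$ is even, let $d=r+1$ and add the coordinate $u_d(a)=N_1>0$. Each $u_k(a)$ is a pooled sum of a linear combination of the constant $1$ and one of the features $\phi_1,\dots,\phi_r$. By (8) and Lemma B.3,

$$
G(x)=\frac1\kappa\iint g(a)\,\Psi(e^tu(a))\,dt\,da. \tag{9}
$$

**Step 2: truncation.** Let $\Lambda$ be the box defined by $|t_k|\le\log N+H$ for $2\le k\le r$, together with $|t_{r+1}|\le H$ if $r$ is even. For fixed $H$, its volume satisfies $|\Lambda|=O((\log N)^{r-1})$. Let $\tilde G(\mathcal X)$ be the right side of (9) with $t$ restricted to $\Lambda$.

For small $\eta>0$, the points $a$ with some $|x_k-a_k|<\eta$ contribute $O(\eta)$ to $|G-\tilde G|$, because $\psi$ is integrable. For all other $a$ in the support of $g$, the shift in (8) satisfies $|\xi_k|\le\log N+O_\eta(1)$ for $k\le r$. When $r$ is even, it also satisfies $|\xi_{r+1}|=O_\eta(1)$.

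The contribution of these other points is thus at most a constant times the integral of $|\psi|$ outside a cube of half-side $H-O_\eta(1)$. Choosing first $\eta$ and then $H$ gives $|G-\tilde G|\le\varepsilon$ throughout $\mathcal N_N$.

**Step 3: sampling.** Draw $n$ independent pairs $(a^{(i)},t^{(i)})$. In each pair, $a^{(i)}$ has density $|g|/\|g\|_1$, and $t^{(i)}$ is independent of it and uniform on $\Lambda$. Put

$$
Y_i(\mathcal X)=\operatorname{sign}\big(g(a^{(i)})\big)\,\Psi\big(e^{t^{(i)}}u(a^{(i)})\big),\qquad W=\frac{\|g\|_1|\Lambda|}\kappa,\qquad\hat G=\frac Wn\sum_{i=1}^nY_i.
$$

For each $\mathcal X$ we have $\mathbb E\hat G=\tilde G$. By (8), $\Pr(Y_i\ne0)\le|Z|/|\Lambda|$. Consequently

$$
\operatorname{Var}\hat G(\mathcal X)\le\frac{W^2|Z|}{n|\Lambda|}=O\Big(\frac{|\Lambda|}n\Big).
$$

Take $n$ to be a large constant multiple of $|\Lambda|$. Fubini's theorem and Markov's inequality give $\|\hat G-\tilde G\|_{L^2(\mathcal D)}\le\varepsilon$ with probability at least $1/2$.

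For uniform error we use the relative Vapnik–Chervonenkis inequality ([17, Theorem 5.1], with Sauer's lemma). It states that, for a class of VC dimension $v\ge1$ and $n\ge2$ independent samples, with probability at least $1/2$ every event $E$ in the class has empirical frequency within

$$
O\Big(\sqrt{\Pr(E)\,v\log n/n}+v\log n/n\Big)
$$

of $\Pr(E)$.

Apply this to the events $\{Y_i(\mathcal X)=y\}$, where $y$ runs over the finitely many possible nonzero values. With $t_1=0$, each form $s\cdot e^tu(a)$ is linear in the variables $e^{t_k}$ and $e^{t_k}a_k$. Each event is therefore a Boolean combination of the fixed event $\{g(a)>0\}$ and a bounded number of halfspaces. So $v$ is bounded in terms of $r$, and

$$
\sup_{\mathcal X}|\hat G-\tilde G|=O\Big(\sqrt{|\Lambda|\log n/n}+|\Lambda|\log n/n\Big).
$$

This is at most $\varepsilon$ when $n$ is a large constant multiple of $|\Lambda|\log(2+|\Lambda|)$.

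**Step 4: replacing signs by units.** The function $\hat G$ is a combination of $2^dn$ signs of pooled sums. Replace each $\operatorname{sign}z$ by $2\sigma(Rz)-1$.

Fix a degree vector and condition on the $t^{(i)}$. Each pooled sum vanishes on a hyperplane in $x\in\mathbb R^r$ with a fixed nonzero normal. Its offset has a density, and the offsets from different samples are independent. Almost surely, no $r+1$ hyperplanes from different samples have a common point.

There are finitely many degree vectors, and $x$ lies in a compact box. Hence there is $\tau>0$ such that, at each $\mathcal X\in\mathcal N_N$, at most $r$ samples have a pooled sum in $[-\tau,\tau]$. The replacement therefore changes $\hat G$ by at most $2r|W|/n+o(1)$ as $R\to\infty$, uniformly on $\mathcal N_N$. This is at most $\varepsilon$ when $n/|\Lambda|$ and $R$ are large.

The resulting network has $2^dn$ units and error at most $3\varepsilon$. Its output weights have absolute value $2^{1-d}|W|/n$, which we may make smaller than any given constant. Their absolute values sum to $2|W|=O((\log N)^{r-1})$. Rescaling $\varepsilon$ and adding the networks for the finitely many cosines completes the proof. ∎

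## Appendix C. Remaining Proofs

### C.1 Proof of Corollary 3.6

For order at most one, Lemmas B.1 and B.2 give approximations valid at all degrees. For order at least two, a fixed network has finite $L$ and $B$. By Theorem 3.3 it cannot have error at most $\varepsilon_0$ on every $\mathcal N_N$. This proves part 1.

For part 2, use Lemma B.1 in the first hidden layer to approximate the finitely many means supplied by Lemma B.2. Use it again, with $s=1$, in the second hidden layer to approximate the cosines of their sums.

For part 3, let $v_k^0$ and $v_k^1$ consist of many copies of $1$ and of $-1$, respectively. Then $\gamma$ can be taken arbitrarily close to $4$. For squashing $\sigma$ we have $V=4$. For ReLU we take $p=1$, so that

$$
\beta_0=\frac J{J-1},\qquad\beta_1=-\frac1{J-1}, \tag{10}
$$

and $V\to4$ as $J\to\infty$. Letting $N\to\infty$ in (6) or (7) shows that the uniform error is at least $\gamma/V$, which is arbitrarily close to $1$. ∎

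### C.2 Proof of Theorem 4.1

**(a)** At fixed degrees, $\sum_k\bar x_k$ is a pooled sum with encoders $x/N_k$. Apply Lemma B.1 to $\cos\pi x$ on $[0,K]$.

**(b)** By Lemma B.1, $O(K/\varepsilon)$ units approximate each $\bar x_k$ within $\varepsilon/(2\pi K)$ at all degrees. Another $O(K/\varepsilon)$ units approximate $\cos\pi x$ within $\varepsilon/2$ on $[-1,K+1]$. Compose the two layers.

**(c)** In Appendix A take $r=K$, and let $v_k^a$ consist of $8K$ copies of $a$. The perturbed means are within $1/(8K)$ of $a$. Each signed term of (2) is therefore at least $\cos(\pi/8)$, and we may take $\gamma=0.92\cdot2^K$ and $q=8K+2$.

Take $p=P=1$ and $J=8K+1$. By (10),

$$
V=2^K\Big(1+\frac1{4K}\Big)^K<1.29\cdot2^K,
$$

so $V/3<\gamma/2$. Since $Jq\le81K^2$, inequality (6) gives, whenever $m\ge1$,

$$
L\ge\frac1{2\cdot4^{K-1}\delta}\ge\frac1{486K^3}\Big(\frac m{8K}\Big)^{K-1}.
$$

If $\log N$ exceeds a sufficiently large absolute multiple of $K$, then $m\ge\frac12\log N$. Also $486K^3\le C^{K-1}$ for an absolute $C$. This proves the claim in that range. For smaller $N$, it follows from $L\ge1$ after decreasing $c$. Here $L\ge1$ because $f_K$ takes both values $\pm1$.

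**(d)** Independently for each type, choose $\alpha_k\in\{0,1\}$ and $N_k\in\{1,2\}$ uniformly, and let $X_k$ consist of $N_k$ copies of $\alpha_k$. Then $f_K=(-1)^{|\alpha|}$, so $\mathbb Ef_K=0$ and $\mathbb E(f_K\hat f)\ge2/3$.

Let $h$ be the indicator of an open or closed halfspace in the $2K$ counts. The counts lie in $\{0,1,2\}$, so $h$ is specified by a feasible system of inequalities $w\cdot n+b\ge0$ and $w\cdot n+b\le-1$ in the unknowns $(w,b)$, with coefficients at most two. By Cramer's rule the system has an integer solution of size $2^{O(K\log K)}$. Thus $h=\mathbf 1[\zeta\ge0]$ for an integer affine function $\zeta$ of the counts, with $|\zeta|\le Q=2^{O(K\log K)}$.

Expand the indicator of $\{0,\dots,Q\}$ in characters modulo $2Q+1$. This writes $h$ as a combination of functions $e^{it\zeta}$ whose coefficients have absolute sum $O(\log Q)=O(K\log K)$.

By independence, $|\mathbb E(f_Ke^{it\zeta})|$ is a product of $K$ factors of the form

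$$
\tfrac14|y+y^2-y'-y'^2|=\tfrac14|y-y'|\,|1+y+y'|,\qquad|y|=|y'|=1.
$$

Write $|y-y'|=2\sin\varphi$ and $|y+y'|=2\cos\varphi$ with $0\le\varphi\le\pi/2$. Each factor is at most $(\sin\varphi+\sin2\varphi)/2$. This expression is largest at $\cos\varphi=(\sqrt{33}-1)/8$, where it is less than $0.9$. Hence

$$
|\mathbb E(f_Kh)|=O(0.9^KK\log K).
$$

Finally, $\sigma(z)=\int_0^1\mathbf 1[\sigma(z)>s]\,ds$ is an average of halfspace indicators. Summing over the units gives $2/3\le O(B\cdot0.9^KK\log K)$, which is the claim. ∎
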